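\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\E}[1]{\mathrm{E}[#1]}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Lemma}[Proposition]{Lemma}

\begin{document}
\title{Near-Optimal Risk-Averse Power-Utility Bets on Hidden Markov Races in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler bets on races whose winners and side information come from a known finite hidden Markov model.
She maximizes the power utility, with exponent $\beta$, of her final wealth.
For every fixed nonzero rational $\beta<1$, a randomized algorithm finds the optimal value and bets, up to $\eps\log d$ per round, in time $(N/\eps)^{O(\log(2/\eps))}$.
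Here $N$ is the input length and $d$ is the alphabet size.
No mixing or observability is assumed.
For rational $\beta\ge1$ and for $\beta=-\infty$, inverse-polynomial accuracy is PSPACE-hard.
If the odds are fair and fixed and all side information arrives in advance, then the time for $\beta<1$ becomes fully polynomial.
At every fixed positive rational order other than one, this gives randomized fully polynomial additive approximations to the associated conditional R\'enyi divergence and to the R\'enyi entropy rate of any finite hidden Markov process.
\end{abstract}

\section{Introduction}

A gambler with unit wealth plays $n$ rounds, each with an outcome in an alphabet $\set{Z}$ of size $d\ge2$.
Before round $t$, knowing the earlier outcomes, she picks a payoff vector $s$ from a \emph{market} $\set{K}_t$.
If the outcome is $z$, her wealth is multiplied by $s(z)$.
Each market is the convex hull of a list of nonnegative vectors and contains a positive vector.
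The outcome sequence $\omega=(z_1,\ldots,z_n)$ has probability
\begin{equation}
p(\omega)=\pi A_1(z_1)\cdots A_n(z_n)\one,\label{eq:hmm}
\end{equation}
where $\pi$ is a probability row vector, $\one$ is the all-one vector, the $A_t(z)$ are nonnegative $m\times m$ matrices, and $\sum_zA_t(z)$ is stochastic.
This is a hidden Markov model (HMM) with $m$ states.
Writing $S$ both for a strategy and for the final wealth it produces, we want to maximize
\begin{equation}
U_\beta(S)\triangleq\frac1\beta\log\E{S^\beta}.
\end{equation}
Logarithms are natural, and the maximum is denoted $U_\beta^*$.

Rounds of the following kinds can be combined freely, after padding the alphabets with outcomes of probability zero:
\begin{enumerate}[a)]
\item A horse race with odds $o(z)$ for $1$: the list consists of the unit vectors scaled by the odds.
\item A race in which money may be held back, which matters when there is a track take: the list also contains $\one$.
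\item An observation of side information: $\set{K}_t=\{\one\}$.
\item A day on a stock market with finitely many possible returns: the list contains the price relatives of each asset.
\end{enumerate}

Kelly's criterion \cite{Kelly} is the limit $\beta\to0$.
It is easy to optimize because the best bet depends only on the conditional law of the next outcome \cite{AlgoetCover}, which filtering provides.
Bleuler, Lapidoth, and Pfister \cite{BLP} maximized $U_\beta$ for a single race.
For $\beta<1$, they expressed the maximum through the R\'enyi divergence and, with side information, through a conditional R\'enyi divergence.
Later work treats independent repetitions \cite{Arcos} and multiple lotteries \cite{Ducuara}.

When the races have memory and $\beta\ne0$, the best bet depends on the whole future.
The problem is then one of control under partial observation, and it is well studied in finance \cite{Sass,BauerleRieder}.
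Dynamic programming over histories takes time exponential in $n$, and dynamic programming on a grid of posteriors takes time exponential in $m$.
Control under partial observation is PSPACE-hard in general \cite{PT}.
The quasi-polynomial planning algorithm of \cite{GMR} concerns additive rewards and requires the observations to be informative about the hidden state.

We show that risk aversion alone removes the exponential cost.
For every fixed nonzero rational $\beta<1$, Theorem~\ref{thm:main} gives a randomized algorithm that works for every model of the above form.
For a fixed alphabet and a fixed error per round, it runs in polynomial time.
For an inverse-polynomial total error, it runs in quasi-polynomial time.
By Theorem~\ref{thm:hard}, the latter task is PSPACE-hard at both ends of the range, $\beta=1$ and $\beta=-\infty$.
Theorem~\ref{thm:poly} and Proposition~\ref{prop:rate} give fully polynomial randomized algorithms for R\'enyi quantities of HMMs at fixed rational orders.
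To our knowledge, such guarantees were available only at integer orders, where tensor powers give exact formulas; see \cite{Jungers,Wu,Breitner} for these formulas and for approximation methods at other orders.

Several ingredients are borrowed.
That a rough count on a tree can be refined to an accurate one is due to Sinclair and Jerrum \cite{SJ}, and our estimator is a splitting method like that of \cite{Grassberger}.
A table with one entry per time and state is used in counting the words of a nondeterministic automaton \cite{Arenas}.
Alternating between reweighting and optimizing goes back to \cite{Arimoto,Dayan}, and its geometric convergence resembles that of mirror descent \cite{Lu}.
Nested simulation is used for planning in \cite{Goldberg,Grill}, and the duality for $\beta<0$ is standard \cite{KS,LRR}.

The new step is Lemma~\ref{lem:boost}, which carries the refinement principle over from counting to optimal betting.
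The obstacle is that rough estimates of the optimal value need not approximate the value of the poor strategies met during the iteration.
We add a small floor that makes every such counting problem easy, and we prove convergence from a one-sided inequality that the floor preserves.

Section~\ref{sec:prelim} fixes definitions and conventions, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} and the Appendix prove them.

\section{Preliminaries}
\label{sec:prelim}

For $\beta<1$, we put $\alpha\triangleq1/(1-\beta)$.
For a joint probability mass function (PMF) $p_{XY}$ and a positive PMF $r$, the conditional R\'enyi divergence of \cite{BLP} is
\begin{multline}
D_\alpha(p_{X|Y}\|r|p_Y)\\
=\frac{\alpha}{\alpha-1}\log\sum_y\Bigl[\sum_xp(x,y)^\alpha r(x)^{1-\alpha}\Bigr]^{1/\alpha}.\label{eq:blp}
\end{multline}
If $Y$ is constant, this is the R\'enyi divergence $D_\alpha(p_X\|r)$.
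If, in addition, $r$ is uniform, it is the logarithm of the alphabet size minus the R\'enyi entropy $H_\alpha(X)$.

Suppose a gambler sees $Y$ and then spreads her wealth over the values of $X$ at the odds $1/r(x)$.
By \cite[Theorem~6]{BLP}, for nonzero $\beta<1$ her optimal utility is \eqref{eq:blp}, and it is attained by the fractions
\begin{equation}
b^*(x|y)\propto p(x,y)^\alpha r(x)^{1-\alpha}.\label{eq:bstar}
\end{equation}
We define $U_{-\infty}(S)$ as the minimum of $\log S$ over the outcomes of positive probability.

Inputs consist of rational numbers in binary, with all matrices and payoff vectors written out.
The input length is $N$, so $n,m,d\le N$.
The parameter $\beta$ is fixed, and implied constants and degrees of polynomials may depend on it.
\emph{With high probability} means with probability at least $1-2^{-N}$ over the algorithm's coins, which are independent of the races.

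A strategy has exponentially many bets, so an algorithm provides it on request: given a history, it returns the next bet.
It tosses coins when first needed and stores them.
We may therefore imagine that all coins are tossed in advance and define one strategy on all histories.
Our guarantees refer to this strategy.

\section{Results}
\label{sec:results}

\begin{Theorem}
\label{thm:main}
Fix a rational $\beta\in(-\infty,0)\cup(0,1)$.
There is a randomized algorithm that, given the HMM, the markets, and $\eps\in(0,1]$, provides a number $\hat U$ and a strategy $S$ that with high probability satisfy
\begin{align}
|\hat U-U_\beta^*|&\le\eps n\log d,\\
U_\beta(S)&\ge U_\beta^*-\eps n\log d.
\end{align}
Computing $\hat U$ or any bet takes time $(N/\eps)^{O(\log(2/\eps))}$.
\end{Theorem}

In particular, a total error $\delta\in(0,1]$ is achieved in time $(N/\delta)^{O(\log(N/\delta))}$.
The hidden chain may be reducible, periodic, or time-varying, and its transition probabilities may be zero or exponentially small.

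The restriction on $\beta$ is needed:

\begin{Theorem}
\label{thm:hard}
Fix a rational $\beta\ge1$, or let $\beta=-\infty$.
Approximating $U_\beta^*$ to within $N^{-2}$ is PSPACE-hard, even if $d=2$ and every round is either side information or a race with odds $2$ for $1$.
\end{Theorem}

Hence Theorem~\ref{thm:main} extends to none of these values, unless all of PSPACE can be decided in randomized quasi-polynomial time.

We turn to side information that arrives in advance.
Let the pairs $(X_t,Y_t)$ follow an HMM, where $X_t$ is the winner of race $t$, and let all of $Y^n$ be shown before the first race.
The bookie has a positive PMF $r$ for $X^n$ and offers the fair odds $1/r(x_t|x^{t-1})$.
By the chain rule, betting race by race is the same as betting once on $X^n$, so
\begin{equation}
U_\beta^*=D_\alpha(p_{X^n|Y^n}\|r|p_{Y^n}).\label{eq:advance}
\end{equation}

\begin{Theorem}
\label{thm:poly}
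Fix a positive rational $\alpha\ne1$.
Let $r$ be given by an HMM if $\alpha<1$, and let it be a product PMF if $\alpha>1$.
There is a randomized algorithm that, given $p$, $r$, and $\delta\in(0,1]$, with high probability approximates \eqref{eq:advance} to within $\delta$ and provides a strategy whose utility is within $\delta$ of \eqref{eq:advance}.
The value and each bet take time polynomial in $N$ and $1/\delta$.
\end{Theorem}

Taking $Y^n$ constant and $r$ uniform gives $H_\alpha(X^n)$.
The two assumptions on $r$ reflect a real difference between gamblers more cautious than Kelly's and gamblers who are bolder:

\begin{Proposition}
\label{prop:np}
Fix $\alpha>1$.
If $r$ is a positive PMF given by an HMM, then approximating $D_\alpha(p\|r)$ to within $1$ is NP-hard, even if $p$ is uniform on $\{0,1\}^n$.
\end{Proposition}

Finally, we let the number of rounds grow.

\begin{Proposition}
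\label{prop:rate}
Fix a rational $\beta\in(-\infty,0)\cup(0,1)$, and let $\eps\in(0,1]$.
Suppose the matrices and markets repeat periodically, and let the input consist of $\pi$ and one period.
Then the following limits exist and can be approximated with high probability:
\begin{enumerate}
\item the growth rate $\lim_nU_\beta^*/n$, to within $\eps\log d$, in time $(N/\eps)^{O(\log(2/\eps))}$;
\item the R\'enyi entropy rate of order $\alpha$ of the outcomes, to within $\eps$, in time polynomial in $N$ and $1/\eps$.
\end{enumerate}
\end{Proposition}

We do not know whether the time in Theorem~\ref{thm:main} can be made fully polynomial.
We have also made no attempt to obtain exponents small enough for practical use.

\section{Proofs}
\label{sec:proofs}

We use two numerical conventions.
First, let $u$ be a PMF on $I$ points and let $\eta\in(0,1]$.
The PMF $u'$ proportional to $1+\lfloor u_i\lceil I/\eta\rceil\rfloor$ is positive, has a common denominator of size $O(I/\eta)$, and satisfies $u'\ge e^{-\eta}u$.
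We call this \emph{rounding with loss $\eta$}.
Second, the weights passed to Lemma~\ref{lem:count} below may involve irrational powers.
They are replaced by fixed rational approximations whose relative error is a small fraction of the accuracy requested.
Subtree sums then change by at most the same relative error, and the constant $B$ at most doubles.
All stored numbers thus have polynomially many bits.

The dual of a market $\set{K}$ is the compact convex set
\begin{equation}
\set{K}^\circ\triangleq\Bigl\{q\ge0:\sum_zq(z)s(z)\le1\text{ for all }s\in\set{K}\Bigr\}.
\end{equation}
A \emph{dual strategy} $Q$ picks a vector from $\set{K}_t^\circ$ after each history, and $Q(\omega)$ is the product of the entries picked along $\omega$.
Summing over the outcomes from last to first shows that every strategy $S$ and every dual strategy $Q$ satisfy
\begin{equation}
\sum_\omega S(\omega)Q(\omega)\le1.\label{eq:budget}
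\end{equation}

The first lemma computes an approximate Kelly bet by Cover's iteration \cite{Cover}.

\begin{Lemma}
\label{lem:kelly}
Given a positive rational PMF $g$ on $\set{Z}$ and $\eta\in(0,1]$, one can find positive $s\in\set{K}_t$ and $q\in\set{K}_t^\circ$ with
\begin{equation}
s(z)q(z)=e^{-\eta}g(z)\quad\text{for all }z.\label{eq:factor}
\end{equation}
The time is polynomial in $N$, $1/\eta$, and the length of $g$.
\end{Lemma}

\begin{proof}
Let $R_1,\ldots,R_I$ be the listed payoff vectors.
For a positive PMF $b$ on $\{1,\ldots,I\}$, put $s_b=\sum_ib_iR_i$ and $\rho_i(b)=\sum_zg(z)R_i(z)/s_b(z)$.
Then $\sum_ib_i\rho_i(b)=1$.
Let $b^0$ be uniform, and obtain $b^{k+1}$ by rounding $(b_i^k\rho_i(b^k))_i$ with loss $\eta/2$.
After $k$ steps,
\begin{equation}
1\ge b_i^k\ge I^{-1}e^{-k\eta/2}\prod_{j<k}\rho_i(b^j).
\end{equation}
Each $\rho_i$ is zero or a sum of log-convex functions, and such a sum is log-convex.
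The average $\bar b$ of $b^0,\ldots,b^{k-1}$ therefore satisfies $\rho_i(\bar b)\le I^{1/k}e^{\eta/2}$.
This is at most $e^\eta$ once $k>(2/\eta)\log I$.
Take $s=s_{\bar b}$ and $q=e^{-\eta}g/s$.
\end{proof}

The second lemma is a form of the principle of \cite{SJ}.

\begin{Lemma}
\label{lem:count}
Let $\mu\ge0$ be weights on the nodes of a finite rooted tree with at most $d$ children per node.
Let $T(h)$ be the total weight of $h$ and its descendants, and suppose that $T(h)\le B\mu(h)$ for all $h$.
For $\eta,\zeta\in(0,1]$, the total weight can be estimated to within a factor $e^{\pm\eta}$, with failure probability at most $\zeta$, using $O(dB^4\eta^{-2}\log(2/\zeta))$ evaluations of $\mu$.
\end{Lemma}

\begin{proof}
Subtrees whose root has weight zero have total weight zero and can be discarded.
Place a particle at the root.
A particle at $h$ independently places $\xi$ particles at each child $h'$, where $\xi$ has mean $\mu(h')/\mu(h)$ and equals the floor or the ceiling of its mean.
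Then $\operatorname{Var}\xi\le\E{\xi}$.

Let $Y_h$ count a particle at $h$ together with all its descendants.
Its mean is $T(h)/\mu(h)\in[1,B]$.
The formula for the variance of a random sum gives
\begin{equation}
\mu(h)\operatorname{Var}Y_h\le\sum_{h'\text{ child of }h}\mu(h')\bigl(\operatorname{Var}Y_{h'}+B^2\bigr).
\end{equation}
By induction, $\mu(h)\operatorname{Var}Y_h\le B^2(T(h)-\mu(h))$, so $\operatorname{Var}Y_h\le B^3$.

By Chebyshev's inequality, the average count in $k=\lceil32B^3/\eta^2\rceil$ runs has relative error at most $\eta/2$ with probability at least $7/8$.
In that event at most $2kB$ particles are created, so we may abort when this number is exceeded.
Multiply the average by the weight of the root, and take the median of $O(\log(2/\zeta))$ repetitions.
\end{proof}

To treat both signs of $\beta$ together, define
\begin{equation}
(\theta,\gamma,\set{C}_t)\triangleq
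\begin{cases}
(1,\ \beta,\ \set{K}_t)&\text{if }0<\beta<1,\\
(\alpha,\ 1-\alpha,\ \set{K}_t^\circ)&\text{if }\beta<0.
\end{cases}
\end{equation}
In both cases, $0<\theta\le1$ and $0<\gamma<1$.
If $\beta<0$, then $\alpha\beta=-\gamma$.

A \emph{block} consists of $\ell$ consecutive rounds and a function $F\colon\set{Z}^\ell\to[0,\infty)$.
Its histories form a tree with root $\varnothing$.
A node is \emph{inner} if it is neither the root nor a leaf.
The \emph{value} of a node $h$ is
\begin{equation}
W(h)\triangleq\max_C\sum_{\omega\text{ extending }h}F(\omega)\,C(\omega|h)^\gamma,
\end{equation}
where $C$ ranges over the strategies with vectors in the sets $\set{C}_t$, and $C(\omega|h)$ is the product of the entries from $h$ to the leaf $\omega$.
We write $W=W(\varnothing)$ and $C(h)=C(h|\varnothing)$.
Following any $C$ down to a fixed depth and continuing optimally shows that
\begin{equation}
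\sum_{h'}C(h'|h)^\gamma\,W(h')\le W(h),\label{eq:super}
\end{equation}
where $h'$ ranges over the descendants of $h$ at that depth.
An \emph{$M$-guide} is a function $\hat W$ on the inner nodes with $W(h)\le\hat W(h)\le MW(h)$.

\begin{Lemma}
\label{lem:boost}
Let $\eps\in(0,1]$, and suppose that $\delta\triangleq\eps\ell\log d\le2\log N$ and $M\le N^3$.
Suppose that $F$ and an $M$-guide can be evaluated in time polynomial in $N/\eps$, and that $\log(1/\zeta)$ is polynomial in $N$.
Then one can provide a number $\Lambda$ and a positive strategy $S$ for the block such that, with probability at least $1-\zeta$,
\begin{align}
W\le\Lambda&\le e^\delta W,\label{eq:lambda}\\
\sum_\omega F(\omega)S(\omega)^\beta&\ge e^{-\delta}W&&\text{if }\beta>0,\label{eq:pos}\\
\sum_\omega F(\omega)^{1/\alpha}S(\omega)^\beta&\le(e^\delta W)^{1/\alpha}&&\text{if }\beta<0.\label{eq:neg}
\end{align}
Computing $\Lambda$ or any bet takes time $(N/\eps)^{O(\log(2/\eps))}$.
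\end{Lemma}

\begin{proof}
Let $L$ be the least integer with $\gamma^L\le\eps/4$.
Choose a rational $\eta$, and define $\tau$, by
\begin{equation}
\frac{\delta e^{-\delta}}{16\ell}\le\eta\le\frac{\delta e^{-\delta}}{8\ell},\qquad\tau\triangleq\frac{\eta}{\ell M}.\label{eq:eta}
\end{equation}
Then $L=O(\log(2/\eps))$, and $1/\eta$ and $1/\tau$ are polynomial in $N/\eps$.

\emph{Construction.}
For $k=0,\ldots,L$, we define a positive PMF $g_h^k$ on $\set{Z}$ at each node $h$ that is not a leaf.
Let $G^k$ be the PMF on the leaves that has these conditionals.
We start with uniform PMFs, so $G^0\equiv d^{-\ell}$.

Given level $k$, apply Lemma~\ref{lem:kelly} to every $g_h^k$.
This yields a strategy $S^k$ and a dual strategy $Q^k$.
Put $(C^k,\tilde C^k)=(S^k,Q^k)$ if $\beta>0$, and $(C^k,\tilde C^k)=(Q^k,S^k)$ if $\beta<0$.
By \eqref{eq:factor},
\begin{equation}
C^k(\omega)\tilde C^k(\omega)=e^{-\ell\eta}G^k(\omega).\label{eq:product}
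\end{equation}
Give the root weight zero, and give the other nodes the weights
\begin{equation}
\mu_k(h)\triangleq
\begin{cases}
F(h)\,C^k(h)^\gamma&\text{if $h$ is a leaf,}\\
\tau\hat W(h)\,C^k(h)^\gamma&\text{if $h$ is inner.}
\end{cases}
\end{equation}
The inner weights are the floor mentioned in the introduction.
Let $T_k(h)$ be the subtree sums, and let $T_k=T_k(\varnothing)$.

Applying \eqref{eq:super} at every depth shows that, for inner $h$,
\begin{equation}
T_k(h)\le(1+\tau\ell M)\,C^k(h)^\gamma W(h)\le\frac2\tau\mu_k(h).
\end{equation}
Thus Lemma~\ref{lem:count} applies with $B=2/\tau$ to the subtree of every node other than the root, however poor $C^k$ may be.
At the root, the same argument gives
\begin{equation}
T_k\le\sum_\omega F(\omega)C^k(\omega)^\gamma+\eta W\le(1+\eta)W.\label{eq:rootsum}
\end{equation}

To define $g_h^{k+1}$, estimate $T_k(hz)$ for every child $hz$ to within a factor $e^{\pm\eta/4}$, normalize, and round with loss $\eta/2$.
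If all these estimates vanish, use the uniform PMF.
Adding the estimates at the children of the root gives an estimate $\hat T_k$ of $T_k$.

Each estimate uses fresh coins.
Given the coins of the lower levels, it concerns a fixed weighted tree.
There are at most $2Ld^\ell$ estimates, and we allow each the failure probability $\zeta/(2Ld^\ell)$.
From now on, assume that none fails.

\emph{A pointwise inequality.}
Whenever $T_k(h)>0$, we have $g_h^{k+1}(z)\ge e^{-\eta}T_k(hz)/T_k(h)$.
Along a path $\omega$ with $F(\omega)>0$, these bounds telescope to
\begin{equation}
G^{k+1}(\omega)\ge e^{-\ell\eta}F(\omega)\,C^k(\omega)^\gamma/T_k.\label{eq:dominate}
\end{equation}
Let $T^*=\max_{k<L}T_k$.
Omitting the argument $\omega$, we obtain from \eqref{eq:product} and \eqref{eq:dominate} that
\begin{multline}
\log F\le\log T^*+2\ell\eta+\gamma\log\tilde C^k\\
+\log G^{k+1}-\gamma\log G^k.\label{eq:step}
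\end{multline}
We average \eqref{eq:step} over $k=0,\ldots,L-1$ with the weights
\begin{equation}
\lambda_k\triangleq\frac{(1-\gamma)\gamma^{L-1-k}}{1-\gamma^L},
\end{equation}
which sum to one.
The last two terms telescope:
\begin{align}
&\sum_k\lambda_k\bigl(\log G^{k+1}-\gamma\log G^k\bigr)\nonumber\\
&\qquad=\frac{1-\gamma}{1-\gamma^L}\bigl(\log G^L+\gamma^L\ell\log d\bigr)\\
&\qquad\le(1-\gamma)\log G^L+\delta/4,\label{eq:telescope}
\end{align}
where \eqref{eq:telescope} uses $\log G^L\le0$, the choice of $L$, and the fact that the fraction lies in $[1-\gamma,1]$.

Let $\bar C$ pick, at each node, the $\lambda$-average of the vectors picked by the $\tilde C^k$.
By convexity, $\bar C$ is a dual strategy if $\beta>0$ and a strategy if $\beta<0$.
Concavity of the logarithm, applied at each node, gives $\sum_k\lambda_k\log\tilde C^k\le\log\bar C$.
Since $2\ell\eta\le\delta/4$, we conclude that
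\begin{equation}
F(\omega)\le e^{\delta/2}\,T^*\,\bar C(\omega)^\gamma\,G^L(\omega)^{1-\gamma}.\label{eq:key}
\end{equation}
This also holds when $F(\omega)=0$.

\emph{The guarantees.}
Multiply \eqref{eq:key} by $C(\omega)^\gamma$ for an optimal $C$, and sum over $\omega$.
H\"older's inequality and \eqref{eq:budget} give
\begin{equation}
W\le e^{\delta/2}T^*\Bigl[\sum_\omega C(\omega)\bar C(\omega)\Bigr]^\gamma\le e^{\delta/2}T^*.\label{eq:lower}
\end{equation}
Let $\Lambda$ be $e^{\delta/2+\eta}\max_k\hat T_k$, rounded up by a factor of at most $e^\eta$.
By \eqref{eq:rootsum} and \eqref{eq:lower}, $W\le\Lambda\le e^{\delta/2+4\eta}W$.
This proves \eqref{eq:lambda} because $\eta\le\delta/8$.

If $\beta>0$, take $S=S^k$ for a $k$ that maximizes $\hat T_k$.
Then $T_k\ge e^{-2\eta}T^*\ge e^{-3\delta/4}W$.
By \eqref{eq:rootsum}, the sum in \eqref{eq:pos} is at least $(e^{-3\delta/4}-\eta)W$.
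This is at least $e^{-\delta}W$ because $\eta\le e^{-\delta}\delta/4$.

If $\beta<0$, take $S=\bar C$.
Since $1-\gamma=\alpha$ and $-\gamma/\alpha=\beta$, \eqref{eq:key} reads
\begin{equation}
F(\omega)^{1/\alpha}S(\omega)^\beta\le(e^{\delta/2}T^*)^{1/\alpha}G^L(\omega).
\end{equation}
Summing over $\omega$ and using \eqref{eq:rootsum} proves \eqref{eq:neg}.

\emph{Running time.}
The PMFs are computed only on request.
One PMF of level $k+1$ needs $(N/\eps)^{O(1)}$ evaluations of $\mu_k$.
Each evaluation needs at most $\ell$ PMFs of level $k$ and as many calls to Lemma~\ref{lem:kelly}.
The recursion has depth $L$, so it takes time $(N/\eps)^{O(L)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W^*$ be the value of the block that consists of all $n$ rounds with $F=p^\theta$, and let $\sigma$ be the sign of $\beta$.
We first show that
\begin{equation}
U_\beta^*\le\frac\sigma\gamma\log W^*.\label{eq:dual}
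\end{equation}
For $\beta>0$, equality holds by definition.
For $\beta<0$, it suffices to consider strategies $S$ that are positive on the support of $p$.
For every dual strategy $Q$, summing over this support gives
\begin{equation}
\sum p^\alpha Q^\gamma=\sum(pS^\beta)^\alpha(SQ)^\gamma\le\E{S^\beta}^\alpha
\end{equation}
by H\"older's inequality and \eqref{eq:budget}.
The right-hand side equals $e^{-\gamma U_\beta(S)}$, which proves \eqref{eq:dual}.

Now put
\begin{equation}
\ell\triangleq\min\Bigl\{n,\Bigl\lceil\frac{\log N}{\eps\log d}\Bigr\rceil\Bigr\},
\end{equation}
and let $\delta=\eps\ell\log d$ and $M=me^\delta$.
Then $\delta\le2\log N$ and $M\le N^3$.
Divide the rounds into $J=\lceil n/\ell\rceil$ intervals of length at most $\ell$, with endpoints $0=t_0<\cdots<t_J=n$.
If $J>1$, then $\delta\ge\log N$, so $M\le e^{2\delta}$.

We build a table $v_{t,i}$, for $0\le t<n$ and $1\le i\le m$, backward in $t$.
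For a nonnegative row vector $w$, define
\begin{equation}
\Phi_n(w)\triangleq(w\one)^\theta,\qquad\Phi_t(w)\triangleq\sum_iw_i^\theta v_{t,i}\quad(t<n).
\end{equation}
For $t_{j-1}\le t<t_j$, let $V_t(w)$ be the value of the block of rounds $t+1,\ldots,t_j$ with the leaf function
\begin{equation}
F=\Phi_{t_j}\bigl(wA_{t+1}(z_{t+1})\cdots A_{t_j}(z_{t_j})\bigr).
\end{equation}
With $e_i$ denoting the unit row vectors, the table will satisfy
\begin{equation}
V_t(e_i)\le v_{t,i}\le e^\delta V_t(e_i).\label{eq:table}
\end{equation}

Because $\theta\le1$, the function $\Phi_{t_j}$ is nondecreasing, subadditive, and homogeneous of degree $\theta$.
These properties survive nonnegative linear substitutions, nonnegative combinations, and maxima, so $V_t$ has them too.
Therefore,
\begin{equation}
\max_iw_i^\theta V_t(e_i)\le V_t(w)\le\sum_iw_i^\theta V_t(e_i).\label{eq:sandwich}
\end{equation}
Hence \eqref{eq:table} implies that, for every $w$,
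\begin{equation}
V_t(w)\le\Phi_t(w)\le MV_t(w).\label{eq:guide}
\end{equation}

Suppose that \eqref{eq:table} holds at all times after $t$.
At an inner node of time $t'$ in the block defining $V_t(w)$, evaluate $\Phi_{t'}$ at $wA_{t+1}(z_{t+1})\cdots A_{t'}(z_{t'})$.
By \eqref{eq:guide}, this is an $M$-guide.
Lemma~\ref{lem:boost}, applied with $w=e_i$, then supplies a $v_{t,i}$ that satisfies \eqref{eq:table}.
This completes the induction.
Errors do not accumulate within an interval because the accuracy in \eqref{eq:lambda} does not depend on $M$.

At each time $t=t_{j-1}$, the gambler computes $w=\pi A_1(z_1)\cdots A_t(z_t)$.
Until time $t_j$, she follows the strategy that Lemma~\ref{lem:boost} provides for the block defining $V_t(w)$.
Call the overall strategy $S$.
Over the table and all histories, the lemma is applied at most $nm+2d^n$ times.
We take $\zeta=2^{-N}/(nm+2d^n)$ and assume that all applications succeed.

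Using \eqref{eq:guide} at the times $t_{J-1},\ldots,t_1$ gives
\begin{equation}
W^*\le V_0(\pi)\le M^{J-1}W^*.\label{eq:chain}
\end{equation}
If $\beta>0$, we apply \eqref{eq:pos} and $V_t\ge\Phi_t/M$ alternately, from the last interval to the first, and obtain
\begin{equation}
\E{S^\beta}\ge e^{-\delta J}M^{1-J}V_0(\pi)\ge e^{-3\delta J}W^*.
\end{equation}
If $\beta<0$, we apply \eqref{eq:neg} and $V_t\le\Phi_t$ in the same way, and obtain
\begin{equation}
\E{S^\beta}^\alpha\le e^{\delta J}V_0(\pi)\le e^{3\delta J}W^*.
\end{equation}
In both cases,
\begin{equation}
U_\beta(S)\ge\frac\sigma\gamma\log W^*-\frac{3\delta J}\gamma.\label{eq:achieved}
\end{equation}

Let $\Lambda$ be the estimate of $V_0(\pi)$, and put $\hat U=(\sigma/\gamma)\log\Lambda$.
By \eqref{eq:lambda} and \eqref{eq:chain}, $W^*\le\Lambda\le e^{3\delta J}W^*$.
Together with \eqref{eq:dual} and \eqref{eq:achieved}, this bounds both errors in the theorem by $6\delta J/\gamma\le12\eps n(\log d)/\gamma$.
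Replacing $\eps$ by $\gamma\eps/12$ finishes the proof.
\end{proof}

Letting $\eps$ tend to zero in \eqref{eq:achieved} also shows that \eqref{eq:dual} holds with equality.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We begin with a consequence of Lemma~\ref{lem:count}.
Let $f\ge0$ be a function on the leaves of a tree of depth at most $n$, and let $f(h)$ be its sum below $h$.
Suppose that we can evaluate a function $\hat f$ with $f(h)\le\hat f(h)\le Mf(h)$ at the inner nodes.
Give the leaves the weights $f$ and the inner nodes the weights $\tau\hat f$, where $\tau=\eta/(nM)$.
All subtree sums then lie between $f(h)$ and $(1+\eta)f(h)$.
Lemma~\ref{lem:count} applies at the children of the root with $B=2/\tau$.
So if $M$ is polynomial, the sum of $f$ can be estimated to within a factor $e^{\pm2\eta}$ in polynomial time.

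Write $r(x^n)=\pi'A_1'(x_1)\cdots A_n'(x_n)\one$, where the $A_t'(x)$ are positive scalars if $\alpha>1$.
Let $m$ bound the numbers of states of both models.
For nonnegative row vectors $w,w'$ and column vectors $a,a'$, we have
\begin{equation}
\kappa\le(wa)^\alpha(w'a')^{1-\alpha}\le m^{1+\alpha}\kappa,\label{eq:pair}
\end{equation}
where $\kappa=\max_{i,j}(w_ia_i)^\alpha(w_j'a_j')^{1-\alpha}$.
For $\alpha>1$, this uses that $w'$ and $a'$ are positive scalars.

\emph{Sums over the winners.}
Fix the side information, a final time $t'$, and column vectors $a,a'$.
Define
\begin{equation}
f_t(w,w')\triangleq\sum_{x_{t+1},\ldots,x_{t'}}(wAa)^\alpha(w'A'a')^{1-\alpha},\label{eq:inner}
\end{equation}
where $A$ and $A'$ are the products of the two models' matrices over the times $t+1,\ldots,t'$.
By \eqref{eq:pair}, $f_t(w,w')$ is within a factor $m^{O(1)}$ of
\begin{equation}
\sum_{i,j}w_i^\alpha(w_j')^{1-\alpha}f_t(e_i,e_j).
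\end{equation}
Estimates of the $f_t(e_i,e_j)$ to within a factor two, at all times after a given one, thus supply the function $\hat f$ needed for any sum that starts at the given time.
We compute these estimates backward in $t$.
Afterward, every sum of the form \eqref{eq:inner} can be estimated to within $e^{\pm\eta}$, with failure probability $\zeta$, in time polynomial in $N$, $1/\eta$, and $\log(1/\zeta)$.

\emph{The sum over the side information.}
Put
\begin{equation}
\Psi(y^n)\triangleq\sum_{x^n}p(x^n,y^n)^\alpha r(x^n)^{1-\alpha}.
\end{equation}
We need the sum of $\Psi^{1/\alpha}$ over $y^n$.
Let $u_{ij}(y^t)$ be the sum \eqref{eq:inner} over the first $t$ races, with initial vectors $\pi,\pi'$ and final vectors $e_i^\top,e_j^\top$.
Let $\tilde u_{ij}(y_{t+1}^n)$ be the sum over the remaining races, with initial vectors $e_i,e_j$ and final vectors $\one,\one$.
By \eqref{eq:pair}, $\Psi$ is within a factor $m^{O(1)}$ of $\max_{i,j}u_{ij}\tilde u_{ij}$.
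The sum of $\Psi^{1/\alpha}$ below $y^t$ is therefore within a factor $m^{O(1)}$ of
\begin{equation}
\sum_{i,j}u_{ij}(y^t)^{1/\alpha}v_{t,ij},\quad v_{t,ij}\triangleq\sum_{y_{t+1}^n}\tilde u_{ij}(y_{t+1}^n)^{1/\alpha}.
\end{equation}

Each $v_{t,ij}$ is an instance of the sum we seek, for the models started at time $t$ in the states $i,j$.
We may thus compute the $v_{t,ij}$ to within a factor two, backward in $t$, and then the desired sum to any accuracy.
The values of $\Psi$ and $u_{ij}$ are supplied by the first step.
We treat their estimates as fixed functions that are sampled on request.
There are $2^{N^{O(1)}}$ of them, so at polynomial cost all are accurate with high probability.
Their errors change the sum by a factor $e^{\pm O(\eta)}$ and change $M$ by a constant factor.
Choosing $\eta$ as a small multiple of $\delta$ gives \eqref{eq:advance} to within $\delta$.

\emph{The bets.}
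The race-by-race conditionals of \eqref{eq:bstar} are proportional to sums of the form \eqref{eq:inner}.
Estimate these to within $e^{\pm\delta/(2n)}$ and normalize, betting arbitrarily after histories of probability zero.
The resulting fractions satisfy $b(x^n|y^n)\ge e^{-\delta}b^*(x^n|y^n)$, so the utility is within $\delta$ of the optimum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
Take a 3-CNF formula with $n$ variables and $c$ clauses, each on three distinct variables.
Let $r'$ pick a clause uniformly and then a uniform assignment that violates it.
Let $r=(1-\xi)r'+\xi p$, where $\xi$ is the largest power of $1/2$ with
\begin{equation}
\log(1/\xi)\ge\log c+\frac{n}{\alpha-1}+3.
\end{equation}
As a mixture of $c+1$ product PMFs, $r$ is an HMM.
If the formula is unsatisfiable, then $r\ge p/c$, so $D_\alpha(p\|r)\le\log c$.
If it is satisfiable, then the term of one satisfying assignment gives $D_\alpha(p\|r)\ge\log(1/\xi)-n/(\alpha-1)\ge\log c+3$.
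\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $W_n(w)$ be the value $W^*$ for $n$ rounds with $\pi$ replaced by $w$.
Since \eqref{eq:dual} holds with equality, it suffices to study $\log W_n(\pi)$.

Let $\ell$ be a multiple of the period, and let $\Gamma_{ij}$ be the value of the first $\ell$ rounds with the leaf function $\bigl([A_1(z_1)\cdots A_\ell(z_\ell)]_{ij}\bigr)^\theta$.
Inequality \eqref{eq:sandwich} also holds for $W_n$.
The value of a block is nondecreasing, subadditive, and homogeneous of degree one in its leaf function, so
\begin{equation}
\max_j\Gamma_{ij}W_n(e_j)\le W_{n+\ell}(e_i)\le m\max_j\Gamma_{ij}W_n(e_j).\label{eq:maxplus}
\end{equation}

Form a directed graph with an edge of weight $\log\Gamma_{ij}$ whenever $\Gamma_{ij}>0$.
Every vertex has an outgoing edge.
Each $\set{C}_t$ is bounded by $2^{O(N)}$ and contains a vector with all entries at least $2^{-O(N)}$.
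Hence the edge weights are $O(N\ell)$ in absolute value, and appending one round changes $\log W_n(\pi)$ by $O(N)$.

Let $\chi$ be the largest mean weight of a cycle that is reachable from the support of $\pi$.
A walk decomposes into cycles and a path with fewer than $m$ edges.
The heaviest walk with $J$ edges from this support therefore has weight $J\chi+O(mN\ell)$.
Iterating \eqref{eq:maxplus} now gives
\begin{equation}
\frac1n\log W_n(\pi)=\frac\chi\ell+O\Bigl(\frac{\log m}\ell+\frac{mN\ell}n\Bigr).
\end{equation}
Since $\ell$ can be arbitrarily large, the left-hand side converges.
Taking $\ell$ of order $\sqrt n$ shows that, for $n\ge N^2$, it is within $O(N^2/\sqrt n)$ of its limit.

A horizon $n=O(N^4/\eps^2)$ thus suffices, and the first claim follows from Theorem~\ref{thm:main}.
For the second, let every round be a race with odds $d$ for $1$.
Then $U_\beta^*$ is $n\log d$ minus the R\'enyi entropy of the first $n$ outcomes, and Theorem~\ref{thm:poly} applies.
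\end{proof}

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The reduction is in the spirit of \cite{PT,CFLS}.
We use the following form of $\mathrm{IP}=\mathrm{PSPACE}$ \cite{Shamir,Shen}.
Every language in PSPACE has a polynomial-time interactive proof in which the verifier's messages are uniform bits and its decision is a function of the transcript.
Members are accepted with probability one under the best prover, and nonmembers with probability at most $1/2$ under every prover.

Express the verifier's decision as a 3-CNF formula with three distinct variables per clause, and let the prover supply the auxiliary variables at the end.
After adding dummy variables, the verifier and the prover alternately set one bit, $k$ times each.
After repeating clauses, their number $c$ is a power of two.
Let $\varphi(\omega)$ be the fraction of the clauses satisfied by $\omega\in\{0,1\}^{2k}$, and let $\nu$ be the largest expectation of $\varphi$ that a prover can achieve.
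Then $\nu=1$ for members, and $0<\nu\le1-1/(2c)$ for nonmembers.

Let nature pick a clause uniformly and then a uniform assignment that satisfies it.
Then
\begin{equation}
p(\omega)=\tfrac87\,4^{-k}\varphi(\omega).
\end{equation}
This is an HMM with $2c$ states, which record the clause and whether it is already satisfied.
Indeed, suppose that the clause is not yet satisfied, that $u$ of its variables remain, and that the next variable is one of them.
Then that variable satisfies the clause with probability $2^{u-1}/(2^u-1)$.
In all other cases, the next bit is uniform.

Assume first that $\beta\ge1$.
Let the verifier's bits be side information, and let the prover's bits be the winners of races with odds $2$ for $1$.
Let $b(\omega)$ be the product of the fractions bet on the winners.
Then
\begin{align}
\E{S^\beta}&=2^{k\beta}\sum_\omega p(\omega)b(\omega)^\beta\\
&\le\tfrac87\,2^{k(\beta-1)}\sum_\omega2^{-k}b(\omega)\varphi(\omega)\label{eq:allin}\\
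&\le\tfrac87\,2^{k(\beta-1)}\nu,\label{eq:prover}
\end{align}
where \eqref{eq:allin} uses $b^\beta\le b$, and \eqref{eq:prover} uses that $2^{-k}b$ is the law of the transcript under a randomized prover.
Staking everything on the moves of an optimal deterministic prover achieves equality.
Thus $U_\beta^*$ equals a known constant plus $(\log\nu)/\beta$.

Assume now that $\beta=-\infty$.
Exchange the roles, so that the prover's bits are side information and the verifier's bits are winners.
Append $\log_2c$ races whose winners spell out the index of nature's clause.
A sequence then has positive probability exactly when the clause it names is satisfied.

Consider the least capital that guarantees a final wealth of at least one on all such sequences.
At a leaf, it is the indicator that the named clause is satisfied.
Before a race, it is the average of its two successor values.
Before a bit of side information, it is their maximum.
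At the root it is therefore $\nu$, so $U_{-\infty}^*=-\log\nu$.

In both cases, the values for members and for nonmembers are separated by $\Omega(1/c)$, and $c\le N$.
For large $N$, an approximation to within $N^{-2}$ decides membership.
\end{proof}

\end{document}
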